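# Heaviside Set Constrained Optimization without Rank Conditions: Complexity and a Globally Convergent Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Heaviside set constraint allows at most $s$ out of $m$ linear inequalities to be violated. Zhou, Pan and Xiu proved that a Newton method for this model converges quadratically if it starts near a stationary point with a positive definite Hessian and linearly independent active constraints. We give a Newton method that needs none of these three hypotheses. From any feasible start, and for any smooth objective, its accumulation points are B-stationary. Quadratic growth at one of them makes the whole sequence converge quadratically. We also determine the cost of rank deficiency. If the constraint matrix has rank $m-d$ and the objective is strongly convex, a local minimizer is found with fewer than $(m+1)^{2d+2}$ convex programs, for every right-hand side and every $s$. This gives an explicit bound on the number of Newton steps that precede quadratic convergence. Under the exponential time hypothesis, the exponent must grow linearly with $d$.

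## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad \|(Ax-b)_+\|_0\le s, \tag{1.1}$$

where $f$ is continuously differentiable, $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $1\le s<m$. Here $\|z_+\|_0$ is the number of positive entries of $z$. Zhou, Pan and Xiu [21] proposed (1.1) for support vector machines and 1-bit compressed sensing.

### 1.1 Background

The main result of [21], its Theorem 4.2, concerns a Newton method called NHS. Let $x^*$ be a $\tau$-stationary point (see Section 2.1), with $\tau$ below a threshold determined by that point. Suppose that $\nabla^2f$ is Lipschitz near $x^*$ and positive definite at $x^*$, and that the rows of $A$ active at $x^*$ are linearly independent. Then NHS converges quadratically from every primal-dual start close enough to $x^*$ and its multiplier.

The theorem does not say how to find such a start. Its rank hypothesis is also a real restriction, as one repeated constraint shows. In the next two examples $m=n=3$, $s=1$, $Ax=(x_1,x_1,x_2)^\top$ and $f(x)=\frac12\|x-c\|^2$.

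**Example 1.1: No $\tau$-stationary point.** Let $b=0$ and $c=(1,0,0)^\top$. The feasible set is $\{x_1\le0\}$, and the only stationary point is the origin. It violates no inequality and has a nonzero gradient, so it is not $\tau$-stationary for any $\tau$.

**Example 1.2: Perturbation creates false solutions.** Let $c=(1,1,0)^\top$. For every small $b$ with $b_1\ne b_2$, active rows are always independent, and $(\max\{b_1,b_2\},b_3,0)^\top$ is a strict local minimizer. These points tend to the origin as $b\to0$. For $b=0$, however, $(0,1,0)^\top$ is a feasible descent direction at the origin. Solving a generic perturbation therefore need not solve a degenerate problem.

The local theory of [21] was later extended to sampled chance constraints [22]. Newton methods for models with the 0/1 function in the objective appear in [20, 23]. Difference-of-convex algorithms [14, 19] give stationarity guarantees for reformulations of (1.1), and the method of [8] uses integer subproblems.

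For other disjunctive problems, [1] verifies a condition weaker than B-stationarity. B-stationarity itself has been obtained under linear independence at the limit [2], by solving subproblems with complementarity constraints [15], and by sampling among possibly exponentially many branches [10]. Matoušek [13] enumerates the solutions with few violated constraints of a nondegenerate problem, in time exponential in the dimension. We know of no earlier polynomial bound for finding a local minimizer of (1.1) that covers all $b$ and $s$, even when $\operatorname{rank}A=m-1$ and $f$ is a strongly convex quadratic.

### 1.2 Contributions

For now let $d=m-\operatorname{rank}A$; Section 2 allows a smaller value.

1) **Global and quadratic convergence (Theorem 4.1).** For arbitrary $A,b$ and nonconvex $f$, all accumulation points of our method are B-stationary. Quadratic growth replaces both positive definiteness and the rank condition. This covers every point treated in [21, Theorem 4.2], and also minimizers such as the one in Example 1.1. An $\epsilon$-stationary point is found in $O(\epsilon^{-2})$ iterations, with a constant that involves no conditioning of the constraints.

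2) **The cost of reaching a solution (Theorems 3.1 and 4.2).** For strongly convex $f$, fewer than $(m+1)^{2d+2}$ convex programs give a local minimizer, although the feasible set has up to $\binom ms$ pieces. Each program can be replaced by an explicit number of Newton steps. For quadratic $f$ and fixed $d$, the method is exact and takes polynomial time.

3) **A matching lower bound (Theorem 3.2).** Under the exponential time hypothesis (ETH), the exponent $2d+2$ is optimal up to a constant factor.

These are theorems about safeguarded methods, not about NHS itself. Our method solves the same linear systems as NHS, but it also solves convex quadratic programs, so an iteration costs more. We report no numerical experiments.

### 1.3 Organization

Section 2 describes the normal cone of the feasible set and groups its pieces into cells. Section 3 gives the search for a local minimizer and the lower bound. Section 4 presents the Newton method and its convergence theorems, which are proved in the Appendix. Section 5 concludes.

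### 1.4 Notation

Let $\mathbb N_m=\{1,\dots,m\}$ and $y(x)=Ax-b$. For $R\subseteq\mathbb N_m$, put

$$V(x)=\{i:y_i(x)>0\},\qquad J(x)=\{i:y_i(x)=0\},\qquad P(R)=\{x:V(x)\subseteq R\}.$$

Thus $P(R)$ is the polyhedron obtained by dropping the inequalities in $R$. The feasible set $\mathcal F$ of (1.1) is the union of the *pieces* $P(U)$ with $|U|\le s$.

The set $\mathrm{top}_r(x)$ indexes $r$ largest entries of $y(x)$, with ties broken arbitrarily. The matrix $A_T$ consists of the rows indexed by $T$. For a closed convex set $P$, $\Pi_P$ is the projection and $N_P$ the normal cone. Norms are Euclidean or spectral. We often use $\sum_{j\le r}\binom mj\le(m+1)^r$.

## 2 Properties of the Feasible Set

Fix a subspace $\mathcal D\subseteq\mathbb R^m$ such that

$$x\in\mathcal F,\quad A^\top v=0,\quad \operatorname{supp}v\subseteq J(x)\quad\Longrightarrow\quad v\in\mathcal D, \tag{2.1}$$

and set

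$$d=\dim\mathcal D,\qquad Q=(m+1)^{2d+2}.$$

Condition (2.1) does not restrict the data. The choice $\mathcal D=\ker A^\top$ is always valid and gives $d=m-\operatorname{rank}A$. A smaller subspace may be used when one is known, such as $\{0\}$ when the active rows are independent at every feasible point.

### 2.1 Normal cone and stationarity

For $x\in P(R)$, Farkas' lemma gives

$$N_{P(R)}(x)=\{A^\top\lambda:\ \lambda\ge0,\ \operatorname{supp}\lambda\subseteq J(x)\setminus R\}. \tag{2.2}$$

Near a feasible point $x$, the set $\mathcal F$ is the union of the pieces containing $x$. Its Fréchet normal cone is therefore

$$\widehat N_{\mathcal F}(x)=\bigcap\{N_{P(U)}(x):\ V(x)\subseteq U,\ |U|\le s\}.$$

A feasible point is *B-stationary* if $-\nabla f(x)\in\widehat N_{\mathcal F}(x)$. Every local minimizer is B-stationary. If $f$ is strongly convex, a B-stationary point is the unique minimizer on each piece containing it, so it is a strict local minimizer.

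In [21], a feasible $x$ is a *KKT point* if $\nabla f(x)+A^\top\lambda=0$ for some $\lambda\ge0$ supported on $J(x)$, with $\lambda=0$ when $|V(x)|<s$. By [21, Proposition 2.2], it is *$\tau$-stationary* if, in addition, $\tau\max_i\lambda_i$ is at most the $s$th largest entry of $y(x)_+$.

KKT points are B-stationary by (2.2). The converse holds when $A_{J(x)}$ has full row rank. Indeed, the multiplier is then unique, and if $|V(x)|<s$, the piece $P(V(x)\cup\{i\})$ forces $\lambda_i=0$ for each $i$.

In general, only a few pieces have to be inspected.

**Proposition 2.1.** *Let $x\in\mathcal F$. Then $h\in\widehat N_{\mathcal F}(x)$ if and only if $h\in N_{P(V(x)\cup\Gamma)}(x)$ for all $\Gamma\subseteq\mathbb N_m$ with $|\Gamma|\le\min\{d+1,\,s-|V(x)|\}$.*

**Proof.** Necessity is clear. For sufficiency, let

$$\Lambda(\Gamma)=\{\lambda\ge0:\ A^\top\lambda=h,\ \operatorname{supp}\lambda\subseteq J(x)\setminus\Gamma\}.$$

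By (2.1), $\dim\Lambda(\emptyset)\le d$, where the empty set has dimension $-1$. If $h\notin\widehat N_{\mathcal F}(x)$, there is an inclusion-minimal $\Gamma$ with $\Lambda(\Gamma)=\emptyset$ and $|\Gamma|\le s-|V(x)|$.

Impose the equations $\lambda_i=0$, $i\in\Gamma$, on $\Lambda(\emptyset)$ one at a time. By minimality, none of them holds on the whole current set, so each lowers its dimension. Hence $|\Gamma|\le d+1$. ∎

### 2.2 Cells

Let $r_1,\dots,r_m\in\mathbb R^d$ be the rows of a matrix whose columns form a basis of $\mathcal D$. For $U,X\subseteq\mathbb N_m$, define

$$\begin{aligned}
X(U)&=\{i\in U:\ r_i\notin\operatorname{span}\{r_j:j\in U,\ j<i\}\},\\
E(X)&=\{i\notin X:\ r_i\in\operatorname{span}\{r_j:j\in X,\ j<i\}\},\\
\psi(X)&=\textstyle\sum_{i\in X}2^{-i}.
\end{aligned}$$

The span of the empty set is $\{0\}$. The sets $U$ with a common value of $X(U)$ form a *cell*. This is the partition by external activity from matroid theory; see Crapo [4].

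**Proposition 2.2.** *Let $X=X(U)$.*

a) *$X\subseteq U\subseteq X\cup E(X)$ and $|X|\le d$. In particular, there are at most $(m+1)^d$ cells.*

b) *A vector of $\mathcal D$ that vanishes on $X$ also vanishes on $E(X)$.*

c) *If $U'\subseteq X\cup E(X)$ and $X\not\subseteq U'$, then $\psi(X(U'))<\psi(X)$.*

**Proof.** a) By induction on $i$, the sets $\{r_j:j\in U,\ j<i\}$ and $\{r_j:j\in X,\ j<i\}$ have the same span. This gives the inclusions. The vectors $r_j$, $j\in X$, are independent, so $|X|\le d$.

b) A vector of $\mathcal D$ has entries $\langle r_i,\pi\rangle$ for some $\pi\in\mathbb R^d$. For $i\in E(X)$, the vector $r_i$ is a combination of the $r_j$ with $j\in X$.

c) Let $i$ be the least element of $X\setminus U'$. For $l\le i$, the set $U'$ contains all elements of $X$ below $l$, and its other elements below $l$ lie in $E(X)$. Hence $\{r_j:j\in U',\ j<l\}$ and $\{r_j:j\in X,\ j<l\}$ have the same span. It follows that $X(U')$ and $X$ agree below $i$. Moreover $i\in X\setminus X(U')$, and $2^{-i}>\sum_{i<j\le m}2^{-j}$. ∎

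Part b) will make the relevant multipliers unique inside a cell. Part c) will prevent cycling between cells.

## 3 Local Minimizers

### 3.1 A finite search

Let $g$ be differentiable and strongly convex. When $P(R)\ne\emptyset$, write

$$x(R)=\operatorname*{argmin}_{x\in P(R)}g(x),\qquad w(R)=g(x(R)),\qquad \mathcal V(R)=V(x(R))\subseteq R.$$

An evaluation of $\mathcal V$ is called a *query*. It amounts to one convex program. If $R'\subseteq R$ and $P(R')\neq\emptyset$, then $w(R)\le w(R')$, and uniqueness of minimizers gives

$$w(R)=w(R')\iff x(R)=x(R')\iff\mathcal V(R)\subseteq R'. \tag{3.1}$$

**Algorithm 1 (cell search).** The input is a set $U$ with $|U|\le s$ and $P(U)\ne\emptyset$.

1. Set $X:=X(U)$ and $R:=X\cup E(X)$.
2. While $|X\cup\mathcal V(R)|>s$, do the following. Take the least $i\in\mathcal V(R)\setminus U$ and put $W:=X\cup\mathcal V(R\setminus\{i\})$. If $|W|\ge s$, set $R:=R\setminus\{i\}$. Otherwise set $U:=W\cup\{i\}$.
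3. Set $U:=\mathcal V(R)$. If $X\not\subseteq U$, go to Step 1.
4. Look, in a fixed order, for $\Gamma$ with $|\Gamma|\le\min\{d+1,s-|U|\}$ and $\mathcal V(U\cup\Gamma)\not\subseteq U$. If there is one, set $U:=U\cup\Gamma$ and go to Step 1. Otherwise return $U$ and $x(U)$.

Step 2 is a tool for nondegenerate problems. Removing and reinstating constraints is familiar from scenario optimization [3], and comparing the costs of reinstatement is an idea of Matoušek [13]. The other three steps deal with degeneracy.

**Lemma 3.1.** *Suppose Step 1 is entered with $|U|\le s$ and $P(U)\ne\emptyset$. Then Step 2 ends after at most $m^2$ queries. Throughout it, $X\subseteq U\subseteq R$, $|U|\le s$, $P(U)\ne\emptyset$, and $w(U)$ does not increase. On exit, $|X\cup\mathcal V(R)|\le s$, with equality unless $R=X\cup E(X)$.*

**Proof.** The invariants hold initially by Proposition 2.2 a). Inside the loop, $i$ exists because $X\subseteq U$ and $|U|\le s$. Also $i\in R\setminus X\subseteq E(X)$ and $U\subseteq R\setminus\{i\}$. Hence $p=x(R\setminus\{i\})$ exists, and replacing $R$ by $R\setminus\{i\}$ preserves the invariants.

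Suppose that $|W|<s$, and let $U'=W\cup\{i\}$. Then $X\subseteq U'\subseteq R$, $|U'|\le s$ and $p\in P(U')\subseteq\mathcal F$. We claim that

$$w(U')<w(R\setminus\{i\})\le w(U). \tag{3.2}$$

Only the first inequality needs proof. If it fails, then $p=x(U')$. By (2.2), there are $\lambda,\lambda'\ge0$ supported on $J(p)$ with

$$A^\top\lambda=A^\top\lambda'=-\nabla g(p),\qquad \lambda_{R\setminus\{i\}}=0,\qquad\lambda'_{U'}=0.$$

The difference $\lambda-\lambda'$ lies in $\mathcal D$ and vanishes on $X$. Proposition 2.2 b) gives $\lambda_i=\lambda_i'=0$. Thus $\lambda_R=0$, so $p=x(R)$. This is impossible, because $x(R)$ violates inequality $i$ and $p$ satisfies it. This proves (3.2), and with it the invariants.

After such an update, the next index $i'$ lies outside $U'$. Therefore

$$w(R\setminus\{i'\})\le w(U')<w(R\setminus\{i\}).$$

So no index is taken twice for the same $R$, and there are at most $1+\sum_{j=s+1}^m j\le m^2$ queries. Finally, $R$ is reduced only if the new set satisfies $|X\cup\mathcal V(R)|\ge s$. This gives the last assertion. ∎

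**Theorem 3.1 (Local minimizers for arbitrary data).** *Let $U_0$ be the input of Algorithm 1. The algorithm stops after fewer than $Q$ queries, each at a set $R$ with $P(R)\neq\emptyset$ and $w(R)\le w(U_0)$. Its output $x^*=x(U)$ is a strict local minimizer of $g$ on $\mathcal F$, with $V(x^*)=U$ and $g(x^*)\le w(U_0)$.*

**Proof.** By Lemma 3.1 and (3.1), the relations $|U|\le s$ and $P(U)\ne\emptyset$ always hold, and $w(U)$ never increases. Every queried set contains the current $U$. After Step 3 we have $x(U)=x(R)$, so $V(x(U))=U$.

If Step 4 returns, (3.1) shows that $x(U)$ minimizes $g$ on every piece tested there. By Proposition 2.1 it is B-stationary for $g$, hence a strict local minimizer.

It remains to count the queries. Call one run from Step 1 to the next jump or return a *pass*.

Suppose a pass jumps back from Step 4. The set $\Gamma$ found there is nonempty, so $|\mathcal V(R)|<s$. Also $X\subseteq\mathcal V(R)$, since Step 3 did not jump. Lemma 3.1 now gives $R=X\cup E(X)$. By (3.1), the updated $U$ and all later ones satisfy

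$$w(U)<w(X\cup E(X)).$$

None of them is contained in $X\cup E(X)$. By Proposition 2.2 a), this cell is never visited again. Consequently at most $(m+1)^d$ passes reach Step 4.

A pass that jumps back from Step 3 strictly lowers $\psi(X)$, by Proposition 2.2 c). So at least one of any $(m+1)^d$ consecutive passes reaches Step 4. There are therefore at most $(m+1)^{2d}$ passes, and the number of queries is at most

$$(m+1)^{2d}m^2+(m+1)^d(m+1)^{d+1}<Q. \qquad ∎$$

**Corollary 3.1.** *Let $f$ be a strongly convex quadratic, let the data be rational with total length $\mathcal S$, and let $d=m-\operatorname{rank}A$. In time $(m+1)^{2d+2}\mathcal S^{O(1)}$ one can either compute an exact strict local minimizer of (1.1) or show that $\mathcal F=\emptyset$.*

**Proof.** If $s\ge d$, let $U_0$ be the complement of a maximal independent set of rows. Then $|U_0|=d$ and $P(U_0)\ne\emptyset$. If $s<d$, test the at most $(m+1)^d$ pieces by linear programming to find a nonempty one.

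Now apply Theorem 3.1 with $g=f$. Each query is a convex quadratic program in the original data, and such programs can be solved exactly in polynomial time [12]. ∎

This covers the support vector machine model of [21], whose objective is $\|Dx\|^2$, whenever $D$ is nonsingular.

### 3.2 A lower bound

The $k$-SUM problem asks whether a given set of $p$ integers has $k$ elements with sum zero. Pătraşcu and Williams [17] proved that an algorithm solving it in time $p^{o(k)}$, for integers of $O(k\log p)$ bits, would solve 3-SAT in subexponential time. That would refute ETH.

Our reduction uses two classical properties of the moment curve: its neighborliness [9] and its relation to sums of roots [6].

**Theorem 3.2 (The exponent is linear in $d$).** *$k$-SUM reduces in polynomial time to finding any local minimizer of an instance of (1.1) with*

$$f(x)=\tfrac12\|x-c\|^2,\quad b=0,\quad s=k,\quad m=3p\le n,\quad m-\operatorname{rank}A\le3k+2.$$

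*Hence, under ETH, the time bound of Corollary 3.1 cannot be replaced by $\mathcal S^{o(d)}$.*

**Proof.** Let $t_1,\dots,t_p$ be the distinct integers, with $1\le k\le p$. Let $\mathcal L$ be the space of all $(\xi,\eta,\zeta,\theta)\in\mathbb R^{3p}\times\mathbb R$ satisfying

$$\sum_i(\xi_i+\eta_i+\zeta_i)t_i^j=0\qquad(0\le j\le2k), \tag{3.3}$$

$$\sum_i(\eta_i-\zeta_i)t_i^j=\begin{cases}\theta,&j=k-1,\\0,&j\neq k-1\end{cases}\qquad(0\le j\le k). \tag{3.4}$$

With $n=3p+1$, Gaussian elimination gives a rational linear map $x\mapsto(Ax,\langle c,x\rangle)$ from $\mathbb R^n$ onto $\mathcal L$. The range of $A$ contains every $(\xi,\eta,\zeta)$ that solves these $3k+2$ equations with $\theta=0$. This gives the rank bound.

We claim that some feasible $x$ has $\langle c,x\rangle>0$ if and only if $k$ of the integers sum to zero.

Let $x$ be feasible with $\theta=\langle c,x\rangle>0$. Choose a set $\Gamma$ of size $k$ containing each $i$ for which one of $\xi_i,\eta_i,\zeta_i$ is positive. Put $q(t)=\prod_{i\in\Gamma}(t-t_i)$. By (3.3),

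$$\sum_{i\notin\Gamma}(\xi_i+\eta_i+\zeta_i)\,q(t_i)^2=0.$$

For $i\notin\Gamma$ the three entries are nonpositive and $q(t_i)\ne0$, so all three vanish. Then (3.4) gives

$$0=\sum_i(\eta_i-\zeta_i)q(t_i)=-\theta\sum_{i\in\Gamma}t_i.$$

Conversely, let $|\Gamma|=k$ and $\sum_{i\in\Gamma}t_i=0$. A Vandermonde system gives $z$, supported on $\Gamma$, with $\sum_iz_it_i^j=0$ for $j<k-1$ and $\sum_iz_it_i^{k-1}=1$. With $q$ as above, $\sum_iz_iq(t_i)=0$ implies $\sum_iz_it_i^k=0$. Thus $\eta=z_+$, $\zeta=(-z)_+$, $\xi=-\eta-\zeta$ and $\theta=1$ solve (3.3) and (3.4). The vector $(\xi,\eta,\zeta)$ has at most $k$ positive entries, which proves the claim.

The set $\mathcal F$ is a closed cone, so local minimizers exist. Minimizing along its ray shows that a nonzero local minimizer satisfies $\langle c,x\rangle=\|x\|^2>0$. On the other hand, if some feasible $x$ has $\langle c,x\rangle>0$, the origin is not a local minimizer. So any local minimizer is nonzero exactly when the answer to $k$-SUM is yes. ∎

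## 4 Newton Method

We now allow $f$ to be nonconvex. The first assumption below holds throughout. The second is used only for the quadratic rate.

**Assumption 4.1.** $f$ is twice continuously differentiable.

**Assumption 4.2.** The point $x^*$ is feasible, and there are $\rho,\sigma,L,L_*>0$ with the following properties on the ball $\|x-x^*\|\le\rho$. The Hessian is $L_*$-Lipschitz and has norm at most $L$, and

$$f(x)\ge f(x^*)+\sigma\|x-x^*\|^2\qquad\text{whenever }x\in\mathcal F. \tag{4.1}$$

### 4.1 Algorithmic design

For a point $u$ and an index set $T$, consider the linear system

$$\begin{bmatrix}\nabla^2f(u)&A_T^\top\\A_T&0\end{bmatrix}\begin{bmatrix}v-u\\\nu\end{bmatrix}=-\begin{bmatrix}\nabla f(u)\\A_Tu-b_T\end{bmatrix}. \tag{4.2}$$

This is the Newton equation of NHS, written for the new point $v$ and the new multiplier $\nu$. We allow its matrix to be singular.

**Algorithm 2.** Choose $x^0\in\mathcal F$ and $\bar\alpha>0$. For $k=0,1,\dots$, perform two steps.

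1. *Gradient step.* For $\alpha=\bar\alpha,\bar\alpha/2,\dots$, put $c=x^k-\alpha\nabla f(x^k)$. Among the sets
$$\mathrm{top}_r(x^k)\cup\Gamma,\qquad 0\le r\le s,\quad|\Gamma|\le\min\{d+1,s-r\}, \tag{4.3}$$
choose one whose piece is nonempty and nearest to $c$. Run Algorithm 1 from this set with $g=\frac12\|\cdot-c\|^2$, and call its output point $u$. Stop at the first $\alpha$ for which
$$f(u)\le f(x^k)-\frac{\|u-x^k\|^2}{4\alpha}. \tag{4.4}$$
Denote the accepted values by $\alpha_k,c^k,u^k$.

2. *Newton step.* Sort the indices by increasing $|y_i(u^k)|$. For each of the $m+1$ initial segments $T$, take any solution of (4.2) at $u=u^k$, if there is one. Keep $v$ if $v\in\mathcal F$ and $\|v-u^k\|\le\bar\alpha$. Let $x^{k+1}$ minimize $f(v)+\|v-u^k\|^4$ over $u^k$ and the points kept.

**Remark 4.1.**

i) Each trial value of $\alpha$ needs at most $2Q$ projections onto polyhedra. No exact projection onto $\mathcal F$ is required.

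ii) The proof of Corollary 3.1 supplies a feasible start. One may also project a guess $\hat x$ onto $P(\mathrm{top}_s(\hat x))$. If $\hat x$ is close to a feasible point $x^*$, this piece contains $x^*$, so the projection does not increase the distance to $x^*$.

iii) Examining nearby pieces, as in (4.3), follows an idea of Pang, Razaviyayn and Alvarado [16]. Identifying the active set and then solving an equality constrained problem is a standard approach to degeneracy [7, 11]. Here we try every threshold in place of an identification function.

### 4.2 Global and quadratic convergence

**Theorem 4.1 (Global and quadratic convergence).** *Let $A$ and $b$ be arbitrary. Algorithm 2 is well defined, its iterates are feasible, and $f(x^k)$ is nonincreasing. Moreover:*

a) *Every accumulation point is B-stationary. One exists if $\{x\in\mathcal F:f(x)\le f(x^0)\}$ is bounded.*

b) *If an accumulation point $x^*$ satisfies Assumption 4.2, then $x^k\to x^*$, and for all large $k$,*

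$$\|x^{k+1}-x^*\|\le C_*\|x^k-x^*\|^2,\qquad C_*=(1+\bar\alpha L)^2\Big(\frac{16}{\sigma}+\frac{LL_*^2}{8\sigma^3}\Big)^{1/2}. \tag{4.5}$$

c) *Let $x^*$ be any point satisfying Assumption 4.2, and let $\bar\alpha<\rho/(1+2\|\nabla f(x^*)\|)$. If $x^0$ is close enough to $x^*$, then $x^k\to x^*$ and (4.5) holds for all $k$.*

d) *Suppose that $\nabla f$ is $L_f$-Lipschitz on $\mathbb R^n$, that $f\ge\underline f$ on $\mathcal F$, and that $\bar\alpha=1/(2L_f)$. Then for every $K\ge1$,*

$$\min_{0\le k<K}\operatorname{dist}\big(-\nabla f(u^k),\widehat N_{\mathcal F}(u^k)\big)^2\le\frac{18L_f\,(f(x^0)-\underline f)}{K}.$$

**Remark 4.2.** The hypotheses of [21, Theorem 4.2] imply Assumption 4.2. A $\tau$-stationary point is B-stationary, and a positive definite Hessian then gives quadratic growth on each piece through that point. So part c) gives the local conclusion of [21] under weaker hypotheses, and parts a) and b) remove the need for a good start.

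When $A_{J(x^*)}$ has full row rank, the primal-dual rate also follows. The point $x^*$ then has a unique KKT multiplier $\lambda^*$. By (2.2), there is $\lambda^k\ge0$ supported on $J(u^k)$ with $A^\top\lambda^k=(c^k-u^k)/\alpha_k$. For large $k$ we have $J(u^k)\subseteq J(x^*)$. Lemma A.1 and (A.2) below then give $\|\lambda^k-\lambda^*\|=O(\|x^k-x^*\|)$. Hence $(x^k;\lambda^k)$ converges quadratically.

### 4.3 The number of steps before quadratic convergence

Part b) does not say when (4.5) starts to hold. For strongly convex $f$, we obtain an explicit bound by running Algorithm 1 on $f$ itself and answering its queries by Newton's method.

Suppose that $\nabla^2f\succeq\mu I$ and that $\nabla^2f$ is $M$-Lipschitz on $\mathbb R^n$, with $\mu,M>0$. Replace $f$ by $(M^2/\mu^3)f((\mu/M)\,\cdot)$, make the same change of variables in the constraints, and rescale their rows. We may then assume that $\mu=M=1$ and that each row of $A$ has norm at most one.

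Fix $x^0\in\mathcal F$ and let $\Theta=\|\nabla f(x^0)\|$. In the original units, $\Theta=M\|\nabla f(x^0)\|/\mu^2$. With $g=f$, let $\gamma\in(0,1]$ be a lower bound for the positive entries of the finitely many vectors $y(x(R))$. Put

$$\ell_*=1+\lceil4(\Theta+\Theta^2)^2\rceil+\lceil\log_2\log_2(8/\gamma)\rceil.$$

On a nonempty polyhedron $P(R)$, start from $z^0=x^0$ and $e^0=0$. With $H_j=\nabla^2f(z^j)$ and $\beta_j=1-1/\max\{1,\|e^j\|\}$, iterate

$$\begin{aligned}
z^{j+1}&=\operatorname*{argmin}_{z\in P(R)}\ \langle\nabla f(z^j)-\beta_je^j,\,z-z^j\rangle+\tfrac12\langle z-z^j,H_j(z-z^j)\rangle,\\
e^{j+1}&=\beta_je^j+\nabla f(z^{j+1})-\nabla f(z^j)-H_j(z^{j+1}-z^j).
\end{aligned} \tag{4.6}$$

This is Newton's method for a variational inequality [5], with the residual damping that [18] studies for equations. Each step is one convex quadratic program.

**Theorem 4.2 (Total number of Newton steps).** *Let $\ell\ge\ell_*$. Run Algorithm 1 from $V(x^0)$, answering each query by $\ell$ steps of (4.6) and the set*

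$$\{i:\ y_i(z^\ell)>\|e^\ell\|\}. \tag{4.7}$$

*Let $U$ be the set returned. Then $x^*=x(U)$ is a strict local minimizer of (1.1) with $f(x^*)\le f(x^0)$. The iterates (4.6) on $P(U)$ are feasible and satisfy*

$$\|z^\ell-x^*\|\le\tfrac14,\qquad\|z^{j+1}-x^*\|\le\tfrac12\|z^j-x^*\|^2\quad(j\ge\ell).$$

*For $0<\epsilon\le\frac12$, a point within $\epsilon$ of $x^*$ is thus obtained after a total of at most*

$$(m+1)^{2d+2}\,\ell+\lceil\log_2\log_2(1/\epsilon)\rceil$$

*Newton steps.*

If $\gamma$ is unknown, try $\ell=1,2,4,\dots$, abandoning a run that reaches $Q$ queries or meets an empty polyhedron. All runs with $\ell\ge\ell_*$ return the same $U$, and the first of them ends within $4Q\ell_*$ steps in total. This scheme does not certify when that run has been reached.

## 5 Conclusion

Quadratic convergence for (1.1) requires no rank condition, no positive definite Hessian and no good initial guess. Dependent rows affect the combinatorial work instead. For strongly convex objectives, the number of convex programs needed is polynomial for each fixed rank defect. Under ETH, the degree of the running time must grow linearly with that defect.

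Our parameter $d$ collects the dependencies that occur at all feasible points together. We do not know whether it can be replaced by the largest rank defect of the active rows at a single point.

## References

1. M. Benko and H. Gfrerer. New verifiable stationarity concepts for a class of mathematical programs with disjunctive constraints. arXiv:1611.08206.
2. E. G. Birgin and J. M. Martínez. Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity. arXiv:2611.08404.
3. M. C. Campi and S. Garatti. A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality. *J. Optim. Theory Appl.* 148, 2011.
4. H. H. Crapo. The Tutte polynomial. *Aequationes Math.* 3, 1969.
5. A. L. Dontchev and R. T. Rockafellar. *Implicit Functions and Solution Mappings*. Springer, 2009.
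6. J. Erickson. New lower bounds for convex hull problems in odd dimensions. *SIAM J. Comput.* 28, 1999.
7. F. Facchinei, A. Fischer and C. Kanzow. On the accurate identification of active constraints. *SIAM J. Optim.* 9, 1998.
8. Y. Fang, J. Liu and J.-S. Pang. Classification and treatment learning with constraints via composite Heaviside optimization: a progressive MIP method. arXiv:2401.01565.
9. D. Gale. Neighborly and cyclic polytopes. *Proc. Sympos. Pure Math.* 7, 1963.
10. Z. Hu, X. Liu, S. Zeng and J. Zhang. Randomized branch methods with inexact subproblems for Bouligand stationarity in linear and quadratic programs with complementarity constraints. arXiv:2609.29888.
11. A. F. Izmailov and M. V. Solodov. Newton-type methods for optimization problems without constraint qualifications. *SIAM J. Optim.* 15, 2004.
12. M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.* 20, 1980.
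13. J. Matoušek. On geometric optimization with few violated constraints. *Discrete Comput. Geom.* 14, 1995.
14. Z. Li, N. Jiang and R. Jiang. Solving chance constrained programs via a penalty based difference of convex approach. arXiv:2603.13129.
15. A. Nurkanović and S. Leyffer. A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints. arXiv:2501.13835.
16. J.-S. Pang, M. Razaviyayn and A. Alvarado. Computing B-stationary points of nonsmooth DC programs. *Math. Oper. Res.* 42, 2017.
17. M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. *Proc. SODA*, 2010.
18. B. Polyak and A. Tremba. New versions of Newton method: step-size choice, convergence domain and under-determined equations. *Optim. Methods Softw.* 35, 2020.
19. P. Wang, R. Jiang, Q. Kong and L. Balzano. A proximal DC algorithm for sample average approximation of chance constrained programming. arXiv:2301.00423.
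20. P. Zhang, N. Xiu and H.-D. Qi. iNALM: an inexact Newton augmented Lagrangian method for zero-one composite optimization. arXiv:2306.08991.
21. S. Zhou, L. Pan and N. Xiu. Heaviside set constrained optimization: optimality and Newton method. arXiv:2007.15737.
22. S. Zhou, L. Pan, N. Xiu and G. Y. Li. 0/1 constrained optimization solving sample average approximation for chance constrained programming. arXiv:2210.11889.
23. S. Zhou, L. Pan, N. Xiu and H.-D. Qi. Quadratic convergence of smoothing Newton's method for 0/1 loss optimization. arXiv:2103.14987.

## Appendix

Two lemmas prepare the proof of Theorem 4.1.

**Lemma A.1.** *Step 1 of Algorithm 2 terminates. On any bounded set of points $x^k$, the step sizes $\alpha_k$ are bounded away from zero. Furthermore, $x^{k+1}\in\mathcal F$ and*

$$f(x^{k+1})\le f(u^k)\le f(x^k)-\frac{\|u^k-x^k\|^2}{4\bar\alpha},\qquad\|x^{k+1}-x^k\|\le\bar\alpha\big(1+2\|\nabla f(x^k)\|\big). \tag{A.1}$$

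**Proof.** The family (4.3) contains $\mathrm{top}_s(x^k)$, whose piece contains the feasible point $x^k$. Theorem 3.1 therefore gives $u\in\mathcal F$ and $\|u-c\|\le\|x^k-c\|$. Expanding the squares yields

$$\langle\nabla f(x^k),u-x^k\rangle\le-\frac{\|u-x^k\|^2}{2\alpha},\qquad\text{and hence}\qquad\|u-x^k\|\le2\alpha\|\nabla f(x^k)\|.$$

If $x^k$ ranges over a bounded set, these points and all their trial points lie in one ball. Let $L'>0$ be a Lipschitz constant of $\nabla f$ on that ball. Then

$$f(u)\le f(x^k)-\Big(\frac1{2\alpha}-\frac{L'}2\Big)\|u-x^k\|^2,$$

so (4.4) holds whenever $\alpha\le1/(2L')$. The remaining assertions follow from the rules of Step 2. ∎

**Lemma A.2.** *Let $x^*$ satisfy Assumption 4.2. There is $\delta>0$ such that (4.5) holds whenever $\|x^k-x^*\|\le\delta$ and $f(x^{k+1})\ge f(x^*)$.*

**Proof.** We reduce $\delta$ finitely many times below. Write $u=u^k$ and $\varepsilon=\|u-x^*\|$.

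*The gradient step.* By (A.1) and the hypothesis,

$$\|u-x^k\|^2\le4\bar\alpha\,(f(x^k)-f(x^*)).$$

So for small $\delta$, the point $u$ is close enough to $x^*$ that $V(x^*)\subseteq V(u)$. The piece $P=P(V(u))$ then contains $x^*$. Theorem 3.1 gives $u=\Pi_P(c^k)$. Since $x^*$ is a local minimizer, $x^*=\Pi_P(x^*-\alpha_k\nabla f(x^*))$. Projections are nonexpansive, so

$$\varepsilon\le(1+\bar\alpha L)\|x^k-x^*\|. \tag{A.2}$$

*One good Newton point.* Let $J_*=J(x^*)$ and $Z=\ker A_{J_*}$. For small $h\in Z$ we have $V(x^*+h)=V(x^*)$, so $x^*+h\in\mathcal F$. Thus (4.1) implies

$$\nabla f(x^*)\perp Z,\qquad\langle h,\nabla^2f(x^*)h\rangle\ge2\sigma\|h\|^2\quad(h\in Z).$$

For small $\delta$, the matrix $H=\nabla^2f(u)$ satisfies $\langle h,Hh\rangle\ge\sigma\|h\|^2$ on $Z$. Also, $J_*$ is then one of the initial segments in Step 2.

For $T=J_*$, system (4.2) is the optimality condition of a strongly convex quadratic on $x^*+Z$. It is therefore solvable, and $v$ is unique even if $\nu$ is not. Multiplying its first block by $h=v-x^*\in Z$ gives

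$$\sigma\|h\|^2\le\langle h,Hh\rangle=\langle h,\nabla f(x^*)-\nabla f(u)-H(x^*-u)\rangle\le\tfrac12L_*\varepsilon^2\|h\|.$$

Hence $\|h\|\le L_*\varepsilon^2/(2\sigma)$. For small $\delta$, it follows that $v\in\mathcal F$ and $\|v-u\|\le2\varepsilon\le\bar\alpha$, so $v$ is kept. Since $\nabla f(x^*)\perp h$, we also have $f(v)\le f(x^*)+\frac L2\|h\|^2$.

*The selected point.* With $C_1=16+LL_*^2/(8\sigma^2)$, the choice of $x^{k+1}$ gives

$$f(x^{k+1})-f(x^*)+\|x^{k+1}-u\|^4\le C_1\varepsilon^4.$$

Because $f(x^{k+1})\ge f(x^*)$, we get $\|x^{k+1}-u\|\le C_1^{1/4}\varepsilon$. So $\|x^{k+1}-x^*\|\le\rho$ for small $\delta$. Now (4.1) yields $\sigma\|x^{k+1}-x^*\|^2\le C_1\varepsilon^4$. Together with (A.2), this is (4.5). ∎

### The proof of Theorem 4.1

The opening assertions are contained in Lemma A.1.

a) The iterates lie in the stated level set, so its boundedness gives an accumulation point. Let $x^k\to x^*$ along a subsequence. Then $x^*\in\mathcal F$, and monotonicity gives $f(x^k)\downarrow f(x^*)$. By (A.1), $u^k-x^k\to0$.

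Along the subsequence, $\alpha_k$ takes finitely many values by Lemma A.1. We may assume it equals a constant $\alpha$. Put $c=x^*-\alpha\nabla f(x^*)$ and $r=|V(x^*)|$.

For large $k$ in the subsequence, $\mathrm{top}_r(x^k)=V(x^*)$. Fix $\Gamma$ with $|\Gamma|\le\min\{d+1,s-r\}$, and let $P=P(V(x^*)\cup\Gamma)$. The choice in (4.3) and Theorem 3.1 give

$$\|u^k-c^k\|\le\operatorname{dist}(c^k,P).$$

In the limit, $\|x^*-c\|\le\operatorname{dist}(c,P)$. Since $x^*\in P$, this means $x^*=\Pi_P(c)$, that is, $-\nabla f(x^*)\in N_P(x^*)$. Proposition 2.1 shows that $x^*$ is B-stationary.

b) Monotonicity gives $f(x^k)\ge f(x^*)$ for all $k$. Some iterate lies within $\min\{\delta,1/(2C_*)\}$ of $x^*$. From then on, Lemma A.2 and induction give (4.5), and the distance to $x^*$ at least halves at each iteration.

c) By (A.1) and the bound on $\bar\alpha$, there is $\delta'\in(0,\min\{\delta,1/(2C_*)\}]$ such that $\|x^k-x^*\|\le\delta'$ implies $\|x^{k+1}-x^*\|\le\rho$. In that case (4.1) gives $f(x^{k+1})\ge f(x^*)$, so Lemma A.2 applies. If $\|x^0-x^*\|\le\delta'$, the induction in b) starts at $k=0$.

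d) The proof of Lemma A.1 shows that $\alpha_k=1/(2L_f)$ for all $k$. By Theorem 3.1, $u^k$ is a local minimizer of $\frac12\|\cdot-c^k\|^2$ on $\mathcal F$. Therefore

$$\frac{c^k-u^k}{\alpha_k}=2L_f(x^k-u^k)-\nabla f(x^k)\in\widehat N_{\mathcal F}(u^k).$$

This vector is within $3L_f\|u^k-x^k\|$ of $-\nabla f(u^k)$. Summing (A.1) gives

$$\frac{L_f}2\sum_{k<K}\|u^k-x^k\|^2\le f(x^0)-\underline f,$$

and the bound follows. ∎

### The proof of Theorem 4.2

Consider a set $R$ with $P(R)\neq\emptyset$ and $w(R)\le f(x^0)$. Write $P=P(R)$, $\bar x=x(R)$ and $\varepsilon_j=\|e^j\|$. Strong convexity and $f(\bar x)\le f(x^0)$ give $\|\bar x-x^0\|\le2\Theta$.

The optimality condition of (4.6) is

$$e^{j+1}-\nabla f(z^{j+1})=\beta_je^j-\nabla f(z^j)-H_j(z^{j+1}-z^j)\in N_P(z^{j+1}). \tag{A.3}$$

We also have $-\nabla f(\bar x)\in N_P(\bar x)$. We use the monotonicity of $N_P$, together with $\nabla^2 f\succeq I$, in three ways.

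First, comparing the normals at $z^j$ and $\bar x$ gives

$$\|z^j-\bar x\|\le\varepsilon_j\qquad(j\ge1). \tag{A.4}$$

Second, if $\beta_j=0$, comparing the second expression in (A.3) with the normal at $\bar x$ gives

$$\|z^{j+1}-\bar x\|\le\|\nabla f(\bar x)-\nabla f(z^j)-H_j(\bar x-z^j)\|\le\tfrac12\|z^j-\bar x\|^2. \tag{A.5}$$

This does not require $z^j\in P$, so it also holds for $j=0$.

Third, for $j\ge1$, comparing the normals at $z^j$ and $z^{j+1}$ gives $\|z^{j+1}-z^j\|\le(1-\beta_j)\varepsilon_j=\min\{1,\varepsilon_j\}$. By the definition of $e^{j+1}$,

$$\varepsilon_{j+1}\le(\varepsilon_j-1)_++\tfrac12\min\{1,\varepsilon_j\}^2. \tag{A.6}$$

From (A.5) at $j=0$ we get $\|z^1-z^0\|\le2\Theta+2\Theta^2$, so $\varepsilon_1\le2(\Theta+\Theta^2)^2$. By (A.6), $\varepsilon_j$ falls by at least $\frac12$ per step while it exceeds one. Afterwards $\varepsilon_{j+1}\le\varepsilon_j^2/2$. With $j_0=1+\lceil4(\Theta+\Theta^2)^2\rceil$, it follows that

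$$\varepsilon_{j_0+l}\le2\cdot2^{-2^l}\qquad(l\ge0).$$

In particular, $\varepsilon_j\le\gamma/4$ and $\beta_j=0$ for all $j\ge\ell_*$.

By (A.4), $|y_i(z^\ell)-y_i(\bar x)|\le\varepsilon_\ell$ for each $i$. If $y_i(\bar x)\le0$, then $y_i(z^\ell)\le\varepsilon_\ell$. If $y_i(\bar x)>0$, then $y_i(z^\ell)\ge\gamma-\varepsilon_\ell>\varepsilon_\ell$. So the set (4.7) equals $\mathcal V(R)$.

By Theorem 3.1, every set queried by the exact search satisfies $w(R)\le w(V(x^0))\le f(x^0)$. Induction on the queries shows that the search using (4.7) coincides with the exact one. It therefore makes at most $Q-1$ queries, and $x(U)$ is a strict local minimizer with value at most $f(x^0)$.

Finally, apply the estimates above with $R=U$. The iterates lie in $\mathcal F$ because $|U|\le s$. Inequalities (A.4) and (A.5) give the two stated error bounds, and hence $\|z^{\ell+l}-x^*\|\le2^{-2^l}$. The search and the first $\ell$ steps on $P(U)$ use at most $Q\ell$ Newton steps, which gives the total count. ∎
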